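# CENTRAL LIMIT THEOREM IN HYBRID LEBESGUE-CONTINUOUS SPACES: AN EXACT ISOPERIMETRIC CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovsky and Sirota gave an entropy condition for the Central Limit Theorem (CLT) in $C(T,L_p)$, $p\ge2$, in terms of a distance built from moments of the random field. For moments of order $pQ$, $Q\ge1$, we determine the totally bounded spaces $(T,d)$ on which every centered field whose moment distance is dominated by $d$ satisfies the CLT. The criterion is an isoperimetric inequality of dimension $Q$ on networks of bounded cost. For $Q=1$ it says that the finite subsets of $T$ have spanning trees of bounded length. It also holds on the Euclidean cube of the critical dimension $Q$, where the entropy and majorizing measure conditions fail.

*Key words and phrases:* Central Limit Theorem, hybrid spaces, moment and tail estimates, metric entropy, majorizing measures, networks, isoperimetric inequality.

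*Mathematics Subject Classification:* 60B12, 60F17, 60G17.

## 1. Notation. Earlier results. The problem.

**1. Spaces.** Throughout,
$$2\le p<\infty,\qquad 1\le Q<\infty,\qquad q=pQ,\qquad \theta=1-1/Q,$$
with the conventions $0^0=0$ and $0\cdot\infty=0$. For a random variable $\eta$ we write $|\eta|_u=(\mathbf E|\eta|^u)^{1/u}$. Let $(X,\mu)$ be a separable $\sigma$-finite measure space, and let $\|\cdot\|_p$ be the norm of $L_p(X)$.

Let $(T,d)$ be a totally bounded semi-metric space of diameter $D>0$. The first hybrid space $B=C(T,L_p(X))$ consists of the uniformly continuous maps $T\to L_p(X)$, with the norm $\|f\|_B=\sup_t\|f(t)\|_p$. The second is $L_p(X;C(T))$, where $C(T)$ is the space of uniformly continuous real functions.

We adjoin a root $o$, and put $T_o=T\cup\{o\}$ and $d(t,o)=D$. A *kernel* is a symmetric function $g:T_o^2\to[0,\infty]$. Inequalities between kernels are meant on all of $T_o^2$. By $N(T,g,\epsilon)$ we denote the least number of sets $\{t\in T:g(t,z)\le\epsilon\}$, $z\in T$, covering $T$.

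**2. Fields and moment distances.** A *field* is a real function $\xi(x,t)=\xi(\omega;x,t)$ which, for each $t$, is measurable in $(\omega,x)$ and satisfies $\int|\xi(x,t)|_q^p\,d\mu<\infty$. We set $\xi(x,o)=0$ and $\xi(t)=\xi(\cdot,t)$. The field is *mean continuous* if $t\mapsto\xi(t)$ is uniformly continuous into $L_p(\Omega\times X)$.

For a centered field let $S_n\xi=n^{-1/2}\sum_{i\le n}\xi(\omega_i)$, defined on the product probability space. We write $\xi\in CLT(B)$ if $\xi$ has a version with values in $B$ for which $S_n\xi$ converges in law to a Gaussian vector.

For $u\ge2$ let $K_u\in[1,\infty)$ be the Rosenthal constant. It is the least constant with $|n^{-1/2}\sum_{i\le n}\eta_i|_u\le K_u|\eta_1|_u$ for all $n$ and all centered i.i.d. real $\eta_i$. Define
$$r^{u,v}_\xi(t,s)=\int_X\big(|\xi(x,t)|_u\vee|\xi(x,s)|_u\big)^{p-1}\,|\xi(x,t)-\xi(x,s)|_v\,\mu(dx),\tag{1.1}$$
$$r_\xi=r_\xi^{q,q},\qquad \bar r_\xi=\inf K_u^{p-1}K_v\,r_\xi^{u,v}.\tag{1.2}$$
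The infimum is pointwise, over $u,v\in[2,\infty)$ with $(p-1)/u+1/v=1/Q$. In particular $\bar r_\xi\le K_q^pr_\xi$. Hölder's inequality gives
$$\mathbf E\|\xi(t)-\xi(s)\|_p^p\le2^{p-1}\bar r_\xi(t,s).\tag{1.3}$$
So either of the conditions $r_\xi\le d$, $\bar r_\xi\le d$ implies mean continuity.

**3. Earlier results.** The distance $r_{p,Q}$ of Ostrovsky and Sirota [1] is obtained from $2p\,\bar r_\xi$ by enlarging the maximum in (1.1) to a supremum over $T$. With the radii normalized as in formula (1.15) of [1], their hypothesis $\nu_p(Q)<\infty$ reads
$$\sup_t\int|\xi(x,t)|_q^p\,d\mu<\infty,\qquad\int_0^1N^{1/Q}(T,r_{p,Q},\epsilon)\,d\epsilon<\infty.\tag{1.4}$$
Their Theorem 3.1 asserts the CLT under (1.4) with $Q=1$. Their Theorem 3.2 bounds the $q$-th moments of $\|S_n\xi\|_B$ under (1.4). For $Q=1$ an entropy condition of this form excludes every connected set of positive diameter, since such a set has $N(\epsilon)\ge \mathrm{const}/\epsilon$.

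For real processes, entropy can be replaced by majorizing measures (Talagrand [2], Bednorz [3]). If $Z$ is separable, $|Z(t)-Z(s)|_Q\le d(t,s)$, and $\pi$ is a probability measure on $T$, then by [3]
$$\mathbf E\sup_{t,s}|Z(t)-Z(s)|\le32\,\mathcal S,\qquad \mathcal S=\sup_t\int_0^D\pi\{s:d(s,t)\le\epsilon\}^{-1/Q}d\epsilon.\tag{1.5}$$

Krätschmer and Urusov [4] obtain tightness criteria and CLTs for Banach-valued processes. They assume $N(T,d,\epsilon)\le C\epsilon^{-a}$ and a bound $Cd^{\,b}$ for a moment of the increments, with $b>a$ strictly. Bracketing theorems such as [5] use a different kind of hypothesis, which involves suprema of the increments over balls.

**4. Networks.** A *network* $\nu$ assigns positive weights $\nu_e$ to finitely many edges $e=\{t,s\}\subset T_o$. For $A\subset T$, let $\nu(\partial A)$ be the total weight of the edges with exactly one end in $A$.

**Definition 1.1.** Let $m$ be a finitely supported probability measure on $T$. A network is *admissible* for $m$ if
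$$\nu(\partial A)\ge m(A)^\theta\quad\text{for all }A\subset T.\tag{1.6}$$
For a kernel $g$ put
$$\Phi(g,m)=\inf_{\nu\text{ admissible}}\sum_e\nu_e\,g(e),\qquad I_Q(g)=\sup_m\Phi(g,m).$$

Two further quantities will be used.

- $M_Q(g)$ is the supremum of $|\max_{t\in F}|Z(t)|\,|_Q$ over finite $F\subset T$ and real processes $Z$ on $T_o$ with $Z(o)=0$ and $|Z(t)-Z(s)|_Q\le g(t,s)$. It is the best bound that any maximal inequality for such processes can give.
- $\ell(T)$ is the supremum, over finite $F\subset T$, of the $d$-length of a minimal spanning tree of $F$.

**5. Our aim is to prove that $I_Q(d)<\infty$ is necessary and sufficient for the CLT to hold for all centered fields with $r_\xi\le d$.** We also show that $I_1(d)<\infty$ is equivalent to $\ell(T)<\infty$, and that $I_Q(d)$ can be finite when $M_Q(d)$ is infinite.

**6. Elementary properties.** Both $I_Q$ and $M_Q$ are monotone and positively homogeneous in the kernel.

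**Lemma 1.1.** *For arbitrary kernels:*

(a) $\sum_jI_Q(g_j)^Q\le I_Q(\sum_jg_j)^Q$;

(b) $\sum_jM_Q(g_j)^Q\le M_Q\big((\sum_jg_j^Q)^{1/Q}\big)^Q$;

(c) $M_1(g)\le I_1(g)$;

(d) *if $g(t,o)\le b<\infty$ for all $t$, then* $M_Q(g)\le4\int_0^bN^{1/Q}(T,g,\epsilon)\,d\epsilon$.

**Proof.** In (a) and (b) it suffices to consider $j\le J$.

(a) Let $w_j>0$ and $\sum w_j=1$. If $\nu$ is admissible for $\sum w_jm_j$, then $w_j^{-\theta}\nu$ is admissible for $m_j$. Hence $I_Q(\sum g_j)\ge\sum w_j^\theta\Phi(g_j,m_j)$. Optimize over $m_j$ and $w_j$.

(b) Given processes $Z_j$, use $J^{1/Q}Z_\kappa$, where $\kappa$ is an independent uniform index.

(c) Let $Q=1$, let $m$ have support $F$, and let $\nu$ be admissible. If $f(o)=0$, then $\nu(\partial\{|f|>h\})\ge1$ for $0<h<\max_F|f|$. Integration in $h$ gives
$$\max_F|f|\le\sum_{e=\{t,s\}}\nu_e|f(t)-f(s)|.\tag{1.7}$$
Put $f=Z$ and take expectations.

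(d) This is Pisier's chaining bound, which needs no triangle inequality. Take minimal nets $T_l$ of radii $b2^{-l}$. Link each point of $T_0$ to $o$, each point of $T_l$ to a nearest point of $T_{l-1}$, and each point of $F$ to a nearest point of $T_L$. The maximum of $N$ increments has $L_Q$ norm at most $N^{1/Q}$ times the largest of their norms. Letting $L\to\infty$ gives the bound $2b\sum_{l\ge0}2^{-l}|T_l|^{1/Q}$, which implies (d). $\square$

## 2. Upper and lower moment estimates in the first norm.

**Proposition 2.1.** *Put $c=6\cdot14^p\,7^Q$. For every field $\zeta$ and every finite $F\subset T$,*
$$\Big|\max_{t\in F}\|\zeta(t)\|_p\Big|_q^p\le c\,I_Q(r_\zeta).\tag{2.1}$$

We choose one network for the whole field, and then chain separately at each $x$. Working with the law of the maximizer is an idea of Fernique; see Bednorz [6]. Steps 2 and 3 combine Vitali's greedy selection with the growth of neighborhoods used for cut problems by Leighton and Rao [7].

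**Proof. 1. Reduction to one point $x$.** Let $V=\max_F\|\zeta(t)\|_p^p$, attained at a measurable random point $\tau\in F$. Minkowski's inequality gives $|V|_Q<\infty$, and we may assume $|V|_Q>0$. Put
$$G=(V/|V|_Q)^{Q-1}1_{\{V>0\}},\qquad m(A)=\mathbf E[V^Q;\tau\in A]/\mathbf EV^Q.$$
Then $|V|_Q=\mathbf E\,VG=\int\mathbf E|\zeta(x,\tau)|^pG\,d\mu$. By Hölder's inequality, every $U\in L_q(\Omega)$ satisfies
$$\mathbf E[|U|^pG;\tau\in A]\le|U|_q^p\,m(A)^\theta.\tag{2.2}$$

Fix a network $\nu$ admissible for $m$. Let $H\subset T$ consist of $F$ and the vertices of $\nu$ other than $o$. For almost every $x$, the variables $Y(t)=\zeta(x,t)$, $t\in H$, belong to $L_q$. Fix such an $x$, and write
$$a(t)=|Y(t)|_q,\qquad\rho(t,s)=|Y(t)-Y(s)|_q.$$
It suffices to prove
$$\mathbf E|Y(\tau)|^pG\le c\sum_{e=\{t,s\}}\nu_e\,(a(t)\vee a(s))^{p-1}\rho(t,s).\tag{2.3}$$
Indeed, (2.1) follows by integrating in $x$ and minimizing over $\nu$.

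**2. Neighborhoods.** Define a measure on $H$ by $\lambda(\{s\})=\sum_{e\ni s}\nu_e\rho(e)$. For $j\in\mathbb Z$ put
$$F_j=\{t\in\operatorname{supp}m:2^{j+1}\le a(t)<2^{j+2}\},$$
$$H_j=\{s\in H:2^j\le a(s)<2^{j+3}\},\qquad\lambda_j=\lambda(H_j).$$
For nonempty $C\subset F_j$ let $C^h=\{s\in H:\rho(s,C)\le h\}$. If $0<\epsilon\le2^j$, then $C^\epsilon\subset H_j$ and $\rho(o,C)>\epsilon$.

The set of $h\in(0,\epsilon)$ for which a given edge $e$ crosses the boundary of $C^h$ has length at most $\rho(e)$. It is empty unless $e$ has an end in $C^\epsilon$. Hence (1.6) gives
$$\epsilon\,m(C)^\theta\le\int_0^\epsilon\nu(\partial C^h)\,dh\le\lambda(C^\epsilon).\tag{2.4}$$
In particular, $\lambda_j>0$ whenever $F_j\neq\emptyset$.

**3. Partitions.** Fix $j$ with $F_j\ne\emptyset$, and put $\epsilon_l=2^j7^{-l}$. We construct partitions $\mathcal P_0,\dots,\mathcal P_L$ of $F_j$, each refining the preceding one, such that the cells of $\mathcal P_l$ have $\rho$-diameter at most $\epsilon_l$ and
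$$\Sigma_l:=\sum_{C\in\mathcal P_l}m(C)^\theta\le7^Q\lambda_j/\epsilon_l.\tag{2.5}$$
Let $\mathcal P_L$ consist of singletons, with $L$ so large that (2.5) holds.

Given $\mathcal P_l$, $l\ge1$, inspect its cells in order of decreasing mass. A cell becomes a *leader* if its distance from every earlier leader exceeds $2\epsilon_l$. Otherwise attach it to an earlier leader within distance $2\epsilon_l$. Merge each leader with the cells attached to it. The merged cells form $\mathcal P_{l-1}$, and their diameters are at most $7\epsilon_l=\epsilon_{l-1}$.

The $\epsilon_l$-neighborhoods of the leaders are disjoint. By (2.4),
$$\sum_{C\text{ leader}}m(C)^\theta\le\lambda_j/\epsilon_l.$$
Consider one merged group, with masses $b_i$ and leader mass $b=\max b_i$. Since $\sum b_i\le b^{1/Q}\sum b_i^\theta$, we have
$$\Big(\sum b_i\Big)^\theta\le(b^\theta)^{1/Q}\Big(\sum b_i^\theta\Big)^\theta.$$
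Summing over the groups and applying Hölder's inequality gives
$$\Sigma_{l-1}\le(\lambda_j/\epsilon_l)^{1/Q}\,\Sigma_l^\theta\le7^{Q-1}\lambda_j/\epsilon_l=7^Q\lambda_j/\epsilon_{l-1}.$$
This proves (2.5) for all $l$.

**4. Chaining.** Choose a point in each cell. Let $\pi_l(t)$ be the chosen point of the cell of $\mathcal P_l$ containing $t$. On $F_j$ we have $Y=\sum_{l=0}^LU_l$, where
$$U_0(t)=Y(\pi_0t),\qquad U_l(t)=Y(\pi_lt)-Y(\pi_{l-1}t).$$
As $t$ ranges over a cell of $\mathcal P_l$, $U_l(t)$ is one fixed random variable, with $L_q$ norm at most $7\epsilon_l$. By (2.2) and (2.5),
$$\mathbf E[|U_l(\tau)|^pG;\tau\in F_j]\le7^{p+Q}\epsilon_l^{p-1}\lambda_j.$$
Since $\sum_{l\ge0}7^{-l(p-1)/p}<2$, Minkowski's inequality yields
$$\mathbf E[|Y(\tau)|^pG;\tau\in F_j]\le14^p\,7^Q\,2^{j(p-1)}\lambda_j.$$
The event $\tau\notin\bigcup_jF_j$ contributes nothing. Each $s$ lies in at most three of the sets $H_j$, so
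$$\sum_j2^{j(p-1)}\lambda_j\le3\sum_sa(s)^{p-1}\lambda(\{s\})\le6\sum_{e=\{t,s\}}\nu_e(a(t)\vee a(s))^{p-1}\rho(t,s).$$
This proves (2.3). $\square$

**Proposition 2.2.** *For every finitely supported probability $m$ there is a field $\eta$ over a bounded interval with Lebesgue measure such that*
$$|\eta(x,t)|_q\le1,\qquad\int|\eta(x,t)-\eta(x,s)|_q\,dx\le d(t,s)\quad(t,s\in T_o).\tag{2.6}$$
*It takes finitely many values in $B$, and $\|\eta\|_B^p$ is almost surely a constant not less than $\Phi(d,m)$. Moreover, $I_Q(d)\le M_Q(d)$.*

**Proof.** Take finite sets $F_n\supset\operatorname{supp}m$ increasing to a dense set $T'$. Let $\mathcal A$ be the family of subsets of $T'$ that meet $\operatorname{supp}m$. It is compact and metrizable in the product topology.

Minimizing the cost of an admissible network on $F_n\cup\{o\}$ is a finite linear program, whose value is at least $\Phi(d,m)$. Its dual provides a measure $y_n$ on $\mathcal A$ with
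$$\int m(A)^\theta dy_n\ge\Phi(d,m),\qquad\int|1_A(t)-1_A(s)|\,dy_n\le d(t,s)\quad(t,s\in F_n\cup\{o\}).$$
Taking $s=o$ shows that $y_n(\mathcal A)\le D|\operatorname{supp}m|$. The integrands are continuous in $A$. So a weak limit point $y$ of $(y_n)$ satisfies the same inequalities on $T'\cup\{o\}$.

Represent $y$ as the image of Lebesgue measure on a bounded interval under a Borel map $x\mapsto A_x$. Put $f_t(x)=1_{A_x}(t)$. The map $t\mapsto f_t$ is 1-Lipschitz into $L_1$. It therefore extends to $T$, and its values remain indicators.

Let $\tau$ have law $m$, and set
$$\eta_0(x,t)=m(A_x)^{-1/q}f_\tau(x)f_t(x).$$
Since $m(A_x)$ is bounded away from zero, the finitely many values of $\eta_0$ lie in $B$. Also $|\eta_0(x,t)-\eta_0(x,s)|_q=|f_t(x)-f_s(x)|$, which gives (2.6) for $\eta_0$.

The process $Z(t)=\|\eta_0(t)\|_p^p=\int m(A_x)^{-1/Q}f_\tau f_t\,dx$ satisfies
$$|Z(t)-Z(s)|_Q\le d(t,s),\qquad \mathbf EZ(\tau)=\int m(A_x)^\theta dx\ge\Phi(d,m).$$
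Hence $I_Q(d)\le M_Q(d)$.

Finally, put $V=\|\eta_0\|_B$. Replace the probability measure and the field by
$$d\mathbf P'=V^q\,d\mathbf P/\mathbf EV^q,\qquad\eta=|V|_q\,\eta_0/V.\tag{2.7}$$
No norm in (2.6) increases, and $\|\eta\|_B^p=|V|_q^p\ge\Phi(d,m)$. $\square$

## 3. Central Limit Theorem in the first norm. Sufficiency and necessity.

For a centered field put
$$[\xi]=\sup_n\ \sup_{F\text{ finite}}\Big|\max_{t\in F}\|S_n\xi(t)\|_p\Big|_q.$$
This is a seminorm, possibly infinite. For $B$-valued fields it equals $\sup_n|\,\|S_n\xi\|_B|_q$.

**Theorem 3.1.** *Let $\xi$ be centered and mean continuous. If $I_Q(r_\xi)<\infty$ or $M_Q(\bar r_\xi)<\infty$, then $\xi\in CLT(B)$. Moreover, $\mathbf E\|S_n\xi\|_B^q$ converges to the corresponding Gaussian moment, and*
$$[\xi]^p\le\min\big\{cK_q^p\,I_Q(r_\xi),\ 2p\,M_Q(\bar r_\xi)\big\}.\tag{3.1}$$

**Theorem 3.2 (exact criterion).** *The following are equivalent.*

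(i) $I_Q(d)<\infty$.

(ii) *Over every $(X,\mu)$, every centered field with $r_\xi\le d$ belongs to $CLT(B)$.*

(iii) *Over $X=\mathbb R$, the sequence $\|S_n\xi\|_B$ is bounded in probability for every symmetric $B$-valued field $\xi$ satisfying (2.6).*

*Furthermore, with the supremum taken over centered fields on $X=\mathbb R$,*
$$I_Q(d)\le\sup_{r_\xi\le d}[\xi]^p\le cK_q^p\,I_Q(d).\tag{3.2}$$

For $Q=1$, the case of the CLT in [1], the criterion is elementary and allows the infimum in (1.2).

**Theorem 3.3.** *Let $Q=1$. All centered fields with $\bar r_\xi\le d$, over all $(X,\mu)$, belong to $CLT(B)$ if and only if $\ell(T)<\infty$. In that case they satisfy*
$$\sup_n\mathbf E\|S_n\xi\|_B^p\le2p\,(\ell(T)+D).$$

**Proofs.**

**1. The estimate (3.1).** We prove it for every centered field $\zeta$. Rosenthal's inequality gives $r_{S_n\zeta}\le K_q^pr_\zeta$, so Proposition 2.1 yields the first bound.

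For the second, put $Z(t)=\|S_n\zeta(t)\|_p^p$. As in [1], use
$$\big||y|^p-|z|^p\big|\le p|y-z|(|y|^{p-1}+|z|^{p-1})$$
and the inequalities of Minkowski, Hölder and Rosenthal. This gives
$$|Z(t)-Z(s)|_Q\le\int\big|\,|S_n\zeta(x,t)|^p-|S_n\zeta(x,s)|^p\big|_Q\,d\mu\le2p\,\bar r_\zeta(t,s).\tag{3.3}$$
The definition of $M_Q$ now gives the second bound.

**2. Approximation.** A uniform moment bound does not by itself imply tightness. We approximate $\xi$ in the seminorm $[\cdot]$ by simple random vectors. This scheme is due to Pisier; see [8, Section 10.1].

The vectors $\xi(t)$, for $t$ in a countable dense set, generate a countably generated $\sigma$-algebra $\mathcal G$. By mean continuity, every $\xi(t)$ is $\mathcal G$-measurable up to a null set. Let $\mathcal G_N$ be increasing finite algebras generating $\mathcal G$, and put $\xi^N=\mathbf E(\xi\mid\mathcal G_N)$.

Each $\xi^N$ is centered and takes finitely many values, which lie in $B$ by mean continuity. For each $t$, $\xi^N(t)\to\xi(t)$ in $L_p(\Omega\times X)$.

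We claim that $(\xi^N)$ is Cauchy for $[\cdot]$. It suffices to show that, for every sequence $N_1<N_2<\dots$, the fields $\zeta_j=\xi^{N_{j+1}}-\xi^{N_j}$ satisfy $[\zeta_j]\to0$.

Write $\Delta_jU=\mathbf E(U\mid\mathcal G_{N_{j+1}})-\mathbf E(U\mid\mathcal G_{N_j})$. The operator $U\mapsto(\Delta_jU)_j$ from $L_u(\Omega)$ to $L_u(\Omega\times\mathbb N)$ has norm at most 1 for $u=2$ and at most 2 for $u=\infty$. By the Riesz–Thorin theorem,
$$\sum_j|\Delta_jU|_u^u\le2^u|U|_u^u,\qquad2\le u<\infty.\tag{3.4}$$

**3. The case $I_Q(r_\xi)<\infty$.** Let $R_bU=U\min(1,b/|U|_q)$, with $R_b0=0$, be the radial retraction in $L_q(\Omega)$. As in any normed space,
$$|R_bU-R_{b'}U'|_q\le2|U-U'|_q+|b-b'|.$$
Fix $\delta\in(0,1)$ and define the centered fields
$$\zeta_j''(x,t)=R_{\delta|\xi(x,t)|_q}\zeta_j(x,t),\qquad\zeta_j'=\zeta_j-\zeta_j''.$$
At each $x$, the $L_q$ norms of the increments of $\zeta_j,\zeta_j'',\zeta_j'$ are at most $2,5,7$ times those of $\xi$, respectively. Since $|\zeta_j''(x,t)|_q\le\delta|\xi(x,t)|_q$,
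$$r_{\zeta_j''}\le5\delta^{p-1}r_\xi.\tag{3.5}$$

Next, $|\zeta_j'(x,t)|_q\le2|\xi(x,t)|_q$. By (3.4), for given $(x,t)$ the variable $\zeta_j'(x,t)$ is nonzero for at most $(2/\delta)^q$ indices $j$. Consequently
$$\sum_jr_{\zeta_j'}\le7\cdot2^p(2/\delta)^q\,r_\xi.$$
Lemma 1.1(a) gives $I_Q(r_{\zeta_j'})\to0$, and then $[\zeta_j']\to0$ by (3.1). By (3.1) and (3.5),
$$\limsup_j[\zeta_j]^p\le5cK_q^p\,\delta^{p-1}I_Q(r_\xi).$$
Let $\delta\to0$.

**4. The case $M_Q(\bar r_\xi)<\infty$.** Fix $u,v$ as in (1.2). Apply Minkowski's inequality in $x$, Hölder's inequality in $j$, and (3.4) with the exponents $u$ and $v$. The result is
$$\Big(\sum_j(r^{u,v}_{\zeta_j})^Q\Big)^{1/Q}\le2^{p+1}r_\xi^{u,v}.$$
Multiplying by $K_u^{p-1}K_v$ and taking the infimum, we obtain
$$\Big(\sum_j\bar r_{\zeta_j}^{\,Q}\Big)^{1/Q}\le2^{p+1}\bar r_\xi.\tag{3.6}$$
Lemma 1.1(b) and (3.1) give $[\zeta_j]\to0$.

**5. End of the proof of Theorem 3.1.** Taking $n=1$ in $[\cdot]$, we see that $\xi^N$ converges in $L_q(\Omega;B)$. Its limit is a version of $\xi$, and $[\xi-\xi^N]\to0$.

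For fixed $N$, the vector $\xi^N$ is bounded and finite-dimensional. So the laws of $S_n\xi^N$ converge in the Wasserstein metric $W_q$ over $B$. The $W_q$ distance between the laws of $S_n\xi$ and $S_n\xi^N$ is at most $[\xi-\xi^N]$, uniformly in $n$.

Thus the laws of $S_n\xi$ are Cauchy in the complete metric $W_q$. They converge weakly, together with their $q$-th moments. The limit is Gaussian by the one-dimensional CLT.

**6. Proof of Theorem 3.2.** Theorem 3.1 and (1.3) give (i)$\Rightarrow$(ii). Since (2.6) implies $r_\xi\le d$, we have (ii)$\Rightarrow$(iii). The upper bound in (3.2) is (3.1). The lower bound follows on multiplying the fields of Proposition 2.2 by an independent random sign.

Now suppose that $I_Q(d)=\infty$. Proposition 2.2 supplies fields $\eta_j$, $j\ge1$, with $\|\eta_j\|_B\ge4^j$. Place them over disjoint intervals of $\mathbb R$. Take a random sign $\varepsilon$ and an index $\kappa$ with $\mathbf P(\kappa=j)=2^{-j}$, independent of each other and of the fields. Put
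$$\xi=\varepsilon\,2^{-\kappa}\eta_\kappa.$$
This field is symmetric, takes values in $B$, and satisfies (2.6). For $n=2^j$ we have $\mathbf P(\|\xi\|_B\ge n)\ge1/n$. Lévy's inequality for symmetric summands [8, Proposition 2.3] gives
$$2\,\mathbf P\big(\|S_n\xi\|_B>\sqrt n/2\big)\ge\mathbf P\big(\max_{i\le n}\|\xi(\omega_i)\|_B>n/2\big)\ge1-e^{-1}.$$
So (iii) fails.

**7. Proof of Theorem 3.3.** We show that
$$\ell(T)/4\le I_1(d)\le\ell(T)+D.\tag{3.7}$$
This is a form of the known comparison between trees and their cut relaxation [9].

A spanning tree of $\operatorname{supp}m$, with one additional edge to $o$ and unit weights, is admissible. This gives the upper bound.

For the lower bound, let $m$ have support $F$ and let $\nu$ be admissible. For $0<h<D/2$, join the points of $F$ at distance at most $2h$, and let $n(h)$ be the number of components. The closed $h$-neighborhoods of the components in $T$ are disjoint, and each has boundary weight at least 1.

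An edge $\{s,s'\}\subset T$ can leave a neighborhood containing $s$ only if
$$d(s,F)\le h<d(s,F)+d(s,s').$$
An edge to $o$ is counted at most once for each $h$. Hence $\int_0^{D/2}n(h)\,dh\le2\sum_e\nu_ed(e)$. By Kruskal's algorithm, the minimal spanning tree of $F$ has length $2\int_0^{D/2}(n(h)-1)\,dh$. This proves (3.7).

Sufficiency and the moment bound now follow from Theorem 3.1 and Lemma 1.1(c). For necessity, divide the field of step 6 by $K_q$. $\square$

**Remark 3.1.** Take $d=r_{p,Q}$. By (1.3) and Lemma 1.1(d), condition (1.4) implies the hypotheses of Theorem 3.1. Thus (1.4) gives the CLT for every $Q\ge1$, and not only for $Q=1$.

A majorizing measure also suffices when $\bar r_\xi\le d$. Indeed, a change of measure as in (2.7) makes $\max_F|Z|$ constant, and then (1.5) gives $M_Q(d)\le D+32\,\mathcal S$.

## 4. Example. Cubes and the critical dimension.

**Proposition 4.1.** *Let $T=[0,1]^k$ and $d(t,s)=|t-s|^\gamma$, $0<\gamma\le1$. Then $I_Q(d)<\infty$ if and only if either $Q\gamma>k$, or $\gamma=1$ and $Q=k$. In the latter case $M_Q(d)=\infty$ for $k\ge2$.*

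**Proof. 1. The case $Q\gamma>k$.** Use $I_Q(d)\le M_Q(d)$ and Lemma 1.1(d).

**2. The case $\gamma=1$, $Q=k$.** For $k=1$ use (3.7). For $k\ge2$ we use a discrete version of the weighted isoperimetric inequalities of Meyers–Ziemer type [10], [11].

Fix $m$, and partition $T$ into dyadic cells of side $h=2^{-n}$. For a cell $C$, let $w(C)$ be the maximum of $m(R)/|R|$ over the dyadic cubes $R$ with $C\subset R\subset T$. Passing to maximal cubes gives $|\{w>y\}|\le1/y$. Therefore $\int_Tw^\theta\le1/(1-\theta)=k$.

Form a network with three kinds of edges:

- Join each atom of $m$ to the center of its cell, if they differ, with weight 1.
- Join each center to $o$, with weight $2h^k$.
- Join the centers of cells $C,C'$ sharing a face, with weight $b_kh^{k-1}\min(w(C),w(C'))^\theta$.

The constant $b_k$ is chosen below. The cost of this network is at most
$$|\operatorname{supp}m|\sqrt k\,h+2D+b_kk^2.$$

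We check (1.6). Given $A\subset T$, let $U$ be the union of the cells whose centers lie in $A$. If an edge of the first kind is cut, or if $|U|>1/2$, then $\nu(\partial A)\ge1$. So assume that $m(A)=m(U)$ and $|U|\le1/2$.

For each cell of $U$, take the largest dyadic cube containing it in which $U$ has density above $1/2$, and pass to the parent of that cube. The maximal cubes $R_i$ among these parents are disjoint and cover $U$. In each of them $U$ has density in $(2^{-k-1},1/2]$.

By the relative isoperimetric inequality in a cube, the boundary of $U$ inside $R_i$ has area at least $|R_i|^\theta/b_k$, where $b_k$ depends only on $k$. Since $w\ge m(R_i)/|R_i|$ on $R_i$,
$$\nu(\partial A)\ge\sum_im(R_i)^\theta\ge m(U)^\theta.$$
Letting $h\to0$ gives $I_k(d)\le2D+b_kk^2$.

**3. The remaining cases.** Let $m$ be uniform on $2^{-n}\{0,\dots,2^n-1\}^k$. For $1\le j\le n$ and $z\in[0,1/2]^k$, the set $A=z+[0,2^{-j})^k$ has mass $2^{-jk}$.

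The set of $z$ for which $A$ separates $t,s\in T$ has measure at most $C_k2^{-jk}\min(2^j|t-s|,1)$. For an edge to $o$, this measure is at most $2^{-jk}$. Integrating (1.6) against $2^{j(k-\gamma)}dz$ gives
$$2^{-k}2^{j(k/Q-\gamma)}\le C_k\sum_e\nu_e\,2^{-j\gamma}\min(2^j|e|,1).\tag{4.1}$$
Here $|e|$ is the Euclidean length, taken to be 1 for edges to $o$.

Each coefficient $2^{-j\gamma}\min(2^j|e|,1)$ is at most $d(e)$. If $Q\gamma<k$, take $j=n\to\infty$ to get $I_Q(d)=\infty$.

If $Q\gamma=k$ and $\gamma<1$, the sum of these coefficients over $j$ is at most $C_\gamma d(e)$. Summing (4.1) gives $\Phi(d,m)\ge\mathrm{const}\cdot n$, and again $I_Q(d)=\infty$.

**4. The value of $M_k(d)$ for $\gamma=1$, $k\ge2$.** Since $W^{1,k}(\mathbb R^k)$ does not embed in $L_\infty$, there are smooth $f$ with $\|f\|_k+\|\nabla f\|_k\le1$ and $f(0)$ arbitrarily large. Let $\tau$ be uniform on $T$ and put $Z(t)=f(t-\tau)$. Then $|Z(t)|_k\le D$, $|Z(t)-Z(s)|_k\le|t-s|$, and $\sup_tZ(t)\ge f(0)$. $\square$

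**Corollary 4.1.** *Let $T=[0,1]^k$ and $Q=k$, so that $q=pk$. A centered field belongs to $CLT(B)$ if*
$$\sup_t\int|\xi(x,t)|_q^p\,d\mu<\infty,\qquad r_\xi(t,s)\le C|t-s|\quad(t,s\in T).$$

**Remark 4.1.** These hypotheses give $\mathbf E\|\xi(t)-\xi(s)\|_p^q\le C'|t-s|^k$, which is the exponent excluded in [4]. Since $M_k(d)=\infty$ for $k\ge2$, no maximal inequality based only on the $L_k$ increment bound (3.3) can prove the corollary.

**Remark 4.2.** Let $Q=2$. On the Euclidean square, and on $[0,1]$ with the distance $|t-s|^{1/2}$, balls of radius $\epsilon$ have measure of order $\epsilon^2$. Statement (ii) of Theorem 3.2 is true on the first space and false on the second. So the orders of magnitude of covering numbers and of measures of balls cannot decide it.

## 5. Central Limit Theorem in the second norm.

For the second space, [1] gives a moment estimate for a single field. When $Q=1$, our argument also gives the CLT.

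**Proposition 5.1.** *Let $Q=1$, and let $\xi$ be centered and mean continuous, with $I_1(\bar r_\xi)<\infty$. Suppose that $t\mapsto\xi(x,t)$ is uniformly continuous into $L_1(\Omega)$ for almost every $x$. Then $\xi$ has a version satisfying the CLT in $L_p(X;C(T))$, and*
$$\sup_n\mathbf E\int\sup_t|S_n\xi(x,t)|^p\,d\mu\le2p\,I_1(\bar r_\xi).$$

**Proof.** Apply (1.7) to $f=|S_n\zeta(x,\cdot)|^p$, integrate, and use (3.3). For every centered field $\zeta$ and finite $F$ this gives
$$\mathbf E\int\max_{t\in F}|S_n\zeta(x,t)|^p\,d\mu\le2p\,I_1(\bar r_\zeta).\tag{5.1}$$
The values of the fields $\xi^N$ of Section 3 are uniformly continuous in $t$ for almost every $x$. They belong to $L_p(X;C(T))$ by (5.1) with $n=1$ and Jensen's inequality.

By (3.6) and Lemma 1.1(a), $I_1(\bar r_{\zeta_j})\to0$. Hence (5.1) shows that $(\xi^N)$ is Cauchy for the analogue of $[\cdot]$ in the second norm. Step 5 of Section 3 applies without change. $\square$

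## 6. Concluding remarks.

**Exponential tails.** Talagrand's inequality [8, Theorem 6.20] states that independent centered vectors $Y_i$ in a Banach space satisfy, for $u\ge2$,
$$\Big|\,\big\|\sum_i Y_i\big\|\,\Big|_u\le\frac{Cu}{\log u}\Big(\mathbf E\big\|\sum_i Y_i\big\|+\big|\max_i\|Y_i\|\,\big|_u\Big).$$
Suppose that Theorem 3.1 applies for one value of $Q$, and that $|\,\|\xi\|_B|_u\le C'u^b$ for some $b\ge0$ and all $u\ge2$. Then the $u$-th moment norms of $\|S_n\xi\|_B$ are $O(u^{b+1})$, uniformly in $n$. Chebyshev's inequality gives
$$\sup_n\mathbf P(\|S_n\xi\|_B>z)\le2\exp(-c'z^{1/(b+1)}),\qquad z>0,$$
for some $c'>0$.

**Dependent summands.** Proposition 2.1 uses no independence. The bound (3.1) therefore extends to stationary sequences obeying scalar Rosenthal-type inequalities, with their constants in place of $K_u$. We do not claim the CLT for such sequences.

**Scope of the criterion.** Necessity refers to the class of all fields dominated by $d$, not to an individual field. Our counterexamples are continuous as $L_p$-valued processes, but need not be continuous at each fixed $x$. The criterion is exact for $r_\xi$ at every $Q\ge1$, and for $\bar r_\xi$ at $Q=1$. For the class $\bar r_\xi\le d$ with $Q>1$, we have proved only that $I_Q(d)<\infty$ is necessary and $M_Q(d)<\infty$ is sufficient.
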